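# Tightness of the Sequential Monte Carlo Bound from the AM–GM Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Le et al. (2018) that determines when the objective of auto-encoding sequential Monte Carlo (AESMC) equals the log marginal likelihood. With two or more particles, this happens exactly when the intermediate targets are the marginals of the posterior and the proposals are its conditionals. We show that the theorem is the equality case of the inequality of arithmetic and geometric means (AM–GM), applied to runs in which every particle is its own ancestor. The necessity argument takes one paragraph and treats all time steps at once. The same inequality gives the almost-everywhere form of the theorem, with no continuity, positivity or boundedness assumptions.

## 1 Introduction

We study the evidence lower bound (ELBO) of AESMC (Le et al., 2018), which was proposed independently by Maddison et al. (2017) and Naesseth et al. (2018). It is the expected logarithm of the sequential Monte Carlo (SMC) estimate of the marginal likelihood. Le et al. write the gap in this bound as a Kullback–Leibler (KL) divergence between two densities on the space of SMC runs. Their main theorem (their Proposition 2) gives necessary and sufficient conditions for the two densities to coincide.

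Sufficiency is a substitution, and versions of it appear in Guarniero et al. (2017), Maddison et al. (2017) and Heng et al. (2020). Lawson et al. (2022) identify the maximizer of a twisted bound, assuming that the maximizer is unique. The substance of the theorem is necessity. The estimate is a product of $T$ dependent averages, and one must rule out that their fluctuations cancel.

The only earlier proof of necessity that we know is that of Le et al. For each time step and each pair of partial paths, it constructs two particle systems whose states and ancestors are arranged, case by case, so that only one weight differs. This shows that the weights are constant. It then solves for the proposals, integrates to relate consecutive targets, and iterates that relation.

We keep their intermediate goal of constant weights, and their proof of sufficiency, but need no such construction. Suppose that the estimate is always exact and that no lineage branches. Sending all particles along one path shows that the product of the weights is the same on every path. Sending them along different paths then gives equality in AM–GM, so the individual weights are the same on every path. Multiplying these constants identifies the targets and the proposals together.

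## 2 Background

### 2.1 Targets and Proposals

Each variable $x_t$ ranges over a space with a $\sigma$-finite reference measure, and all densities are finite and jointly measurable. For $t=1,\dots,T$, let $\gamma_t(x_{1:t})\ge 0$ have integral $Z_t\in(0,\infty)$. The targets are $\pi_t=\gamma_t/Z_t$, and we put $Z=Z_T$. We write $\pi_T(x_{1:t})$ for the marginal $\int\pi_T(x_{1:T})\,\mathrm dx_{t+1:T}$.

In a state-space model, $\gamma_T=p(x_{1:T},y_{1:T})$, so that $Z=p(y_{1:T})$ and $\pi_T(x_{1:t})=p(x_{1:t}\mid y_{1:T})$. The observations are fixed, and we drop them from the notation.

The proposals $q_t(x_t\mid x_{1:t-1})$ are probability densities in $x_t$, and $q_{1:t}=q_1\cdots q_t$ is their joint density. We set $\gamma_0=\pi_0=Z_0=q_{1:0}=1$. The weight functions are

$$
w_t(x_{1:t})=\frac{\gamma_t(x_{1:t})}{\gamma_{t-1}(x_{1:t-1})\,q_t(x_t\mid x_{1:t-1})}. \tag{1}
$$

As is implicit in Le et al. (2018), the weights must be well defined: the numerator vanishes wherever the denominator does. At such points we put $w_t=0$. Thus $\gamma_t=w_t\gamma_{t-1}q_t$ everywhere, and so

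$$
\gamma_t=w_1\cdots w_t\;q_{1:t}. \tag{2}
$$

For a full path $x=x_{1:T}$, we write $w_t(x)=w_t(x_{1:t})$ and $W(x)=\prod_{t=1}^T w_t(x)$.

### 2.2 Sequential Monte Carlo

A *run* of SMC with $K$ particles consists of states $x_{1:T}^{1:K}$ and ancestor indices $a_{1:T-1}^{1:K}$. These determine the histories

$$
\tilde x_{1:1}^k=x_1^k,\qquad \tilde x_{1:t}^k=\big(\tilde x_{1:t-1}^{a_{t-1}^k},\,x_t^k\big),
$$

the weights $w_t^k=w_t(\tilde x_{1:t}^k)$, and the normalized weights $\bar w_t^k=w_t^k/\sum_\ell w_t^\ell$. If all weights vanish at some step, we take $\bar w_t^k=1/K$. The estimate of $Z$ and the density of the run are

$$
\hat Z=\prod_{t=1}^T\frac1K\sum_{k=1}^K w_t^k,
\qquad
Q=\prod_{k=1}^K\Big[q_1(x_1^k)\prod_{t=2}^T \bar w_{t-1}^{a_{t-1}^k}\,q_t\big(x_t^k\mid\tilde x_{1:t-1}^{a_{t-1}^k}\big)\Big], \tag{3}
$$

where the ancestor indices carry counting measure.

### 2.3 The AESMC Objective

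The objective is $\mathrm{ELBO}=\mathbb E_Q[\log\hat Z]$. Following Le et al., put $P=Q\hat Z/Z$. Since $\hat Z$ is unbiased, $P$ is a probability density and $\mathrm{ELBO}=\log Z-\mathrm{KL}(Q\,\|\,P)$. Directly from the definition of $P$,

$$
P=Q\text{ on every run}\quad\Longleftrightarrow\quad \hat Z=Z\text{ on every run with }Q>0. \tag{4}
$$

## 3 Tightness of the Bound

We first state the inequality on which the argument rests, and then the two forms of the theorem. Complete proofs are in Appendix A.

### 3.1 Parallel Runs

**Definition 1.** Given full paths $x^1,\dots,x^K$, the *parallel run* $[x^1,\dots,x^K]$ is the run with states $x_t^k$ and ancestors $a_t^k=k$ for all $t$ and $k$.

In a parallel run, particle $k$ follows the path $x^k$. Hence $w_t^k=w_t(x^k)$ and

$$
Q[x^1,\dots,x^K]=\prod_{k=1}^K\Big[q_{1:T}(x^k)\prod_{t=1}^{T-1}\bar w_t^k\Big]. \tag{5}
$$

The weights form a $T\times K$ array whose rows are time steps and whose columns are paths. AM–GM compares the product of the row averages with the column products.

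**Claim 1.** *If $W(x^k)>0$ for all $k$, then*

$$
\hat Z[x^1,\dots,x^K]\;\ge\;\prod_{k=1}^K W(x^k)^{1/K}, \tag{6}
$$

*with equality if and only if $w_t(x^1)=\dots=w_t(x^K)$ for every $t$.*

For $T=1$, this is the concavity step that places the importance weighted bound above the single-sample bound (Burda et al., 2016). That ordering of bounds can fail for SMC (Naesseth et al., 2018). The inequality does survive on parallel runs, and these are the only runs we need for necessity.

### 3.2 Implications for Targets and Proposals

**Proposition 1** (Le et al., 2018, Proposition 2). *Let $K>1$. Then $P=Q$ on every run if and only if, for $t=1,\dots,T$,*

1. *$\pi_t(x_{1:t})=\pi_T(x_{1:t})$ for all $x_{1:t}$, and*
2. *$q_t(x_t\mid x_{1:t-1})=\pi_T(x_{1:t})/\pi_T(x_{1:t-1})$ for all $x_{1:t}$ at which the ratio is defined, the denominator being $1$ when $t=1$.*

*Together, these conditions are equivalent to*

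$$
\pi_t=q_{1:t}\qquad\text{for }t=1,\dots,T. \tag{$\star$}
$$

The hypothesis $K>1$ enters only through the equality case of Claim 1, which is vacuous for one particle. It cannot be dropped. For $K=1$ and positive densities, $\hat Z=\gamma_T/q_{1:T}$ does not involve the intermediate targets at all.

Proposition 1 concerns equality on every run, whereas a zero KL divergence gives equality only on almost every run. On a continuous space, an argument that evaluates $\hat Z$ at selected runs does not by itself cover this weaker hypothesis. Claim 1 covers it once the paths are drawn at random.

**Proposition 2.** *Let $K>1$. Then $\mathrm{ELBO}=\log Z$ if and only if each identity in $(\star)$ holds almost everywhere.*

Proposition 2 is a supplement, and the proof of Proposition 1 does not use it.

## 4 Conclusions

We have given a short proof of the characterization of a tight AESMC bound. It uses one fixed ancestry and the equality case of AM–GM (Claim 1). This recovers the theorem of Le et al. for every $K>1$ and every $T$, with arbitrary intermediate targets and with zero weights allowed (Proposition 1). Applying the same inequality to random paths gives the conclusion, almost everywhere, from tightness of the bound alone (Proposition 2).

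## Appendix A. Proofs for Tightness of the Bound

*Proof of Claim 1.* For each $t$, AM–GM gives

$$
\frac1K\sum_{k=1}^K w_t(x^k)\;\ge\;\prod_{k=1}^K w_t(x^k)^{1/K}\;>\;0,
$$

and the first inequality is strict unless the $K$ weights agree. Multiply over $t$. ∎

*Proof of Proposition 1.* We use (4) to show that $P=Q$ is equivalent to $(\star)$.

($\Rightarrow$) Let $S=\{x:q_{1:T}(x)>0\}$. For $x\in S$, the run $[x,\dots,x]$ has all normalized weights equal to $1/K$, so it has $Q>0$ by (5). Therefore

$$
W(x)=\hat Z[x,\dots,x]=Z .
$$

In particular, all weights are positive on $S$. So for any $x^1,\dots,x^K\in S$, the run $[x^1,\dots,x^K]$ has $Q>0$, and both sides of (6) equal $Z$. As $K>1$, the equality case shows that each $w_t$ is a constant $c_t$ on $S$. Every $x_{1:t}$ with $q_{1:t}(x_{1:t})>0$ extends to a path in $S$, so (2) becomes $\gamma_t=c_1\cdots c_t\,q_{1:t}$. Normalizing gives $(\star)$.

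($\Leftarrow$) On a run with $Q>0$, every history has $q_{1:t}(\tilde x_{1:t}^k)>0$, because its factors occur in $Q$. Substituting $\gamma_t=Z_t\,q_{1:t}$ into (1) gives $w_t^k=Z_t/Z_{t-1}$, and $\hat Z$ telescopes to $Z$.

Finally, we check that $(\star)$ restates conditions 1 and 2. The marginals of $q_{1:T}$ are the $q_{1:t}$, so $(\star)$ gives condition 1, and taking quotients gives condition 2. Conversely, the two conditions give $\pi_t=\pi_{t-1}q_t$ wherever $\pi_{t-1}>0$. Elsewhere both sides vanish, since $\gamma_t=w_t\gamma_{t-1}q_t$. Hence $\pi_t=q_1\cdots q_t$. ∎

*Proof of Proposition 2.* We have $\mathbb E_Q[\hat Z]=Z$ (Appendix B), and $\log u\le u-1$ with equality only at $u=1$. Taking $u=\hat Z/Z$ shows that $\mathrm{ELBO}=\log Z$ if and only if $\hat Z=Z$ holds $Q$-almost surely.

($\Rightarrow$) Draw $X^1,\dots,X^K$ independently from $\pi_T$. By (2), $q_{1:T}$ and all the $w_t$ are positive wherever $\pi_T$ is. By (5), the law of the run $[X^1,\dots,X^K]$ is therefore absolutely continuous with respect to $Q$. So $\hat Z[X^1,\dots,X^K]=Z$ almost surely.

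Put $R_k=Z/W(X^k)=q_{1:T}(X^k)/\pi_T(X^k)$. Claim 1, followed by AM–GM, gives almost surely

$$
1\;\le\;\prod_{k=1}^K R_k^{1/K}\;\le\;\frac1K\sum_{k=1}^K R_k .
$$

The right-hand side has expectation $\int_{\{\pi_T>0\}}q_{1:T}\le1$. Hence both inequalities are almost surely equalities, and $q_{1:T}$ puts all its mass on $\{\pi_T>0\}$.

By the equality case of Claim 1, the independent variables $w_t(X^1)$ and $w_t(X^2)$ are almost surely equal, so they almost surely equal a constant $c_t$. Thus $w_t=c_t$ almost everywhere on $\{\pi_T>0\}$, and hence $q_{1:T}$-almost surely. Since $w_1,\dots,w_t$ depend only on $x_{1:t}$, we get $w_1\cdots w_t=c_1\cdots c_t$ almost surely under $q_{1:t}$. Now (2) gives $\gamma_t=c_1\cdots c_t\,q_{1:t}$ almost everywhere, and we normalize as before.

($\Leftarrow$) For each of the finitely many choices of ancestors, every history is a fixed selection of coordinates of the run. So on almost every run, $(\star)$ holds at all the histories. On those of these runs with $Q>0$, the substitution in the previous proof gives $\hat Z=Z$. ∎

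## Appendix B. Unbiasedness

The identity $\mathbb E_Q[\hat Z]=Z$ is classical (Del Moral, 2004), and the proof of Proposition 1 does not need it. We include the standard argument to confirm that it holds under our assumptions.

For measurable $f\ge0$, define

$$
U_t(f)=\Big(\prod_{s<t}\frac1K\sum_{k=1}^K w_s^k\Big)\,\frac1K\sum_{k=1}^K w_t^k\,f(\tilde x_{1:t}^k),
\qquad
(L_tf)(x_{1:t-1})=\int q_t\,w_t\,f\,\mathrm dx_t .
$$

Let $t\ge2$, and condition on the run up to and including the states at time $t-1$. By (3), each term $w_t^kf(\tilde x_{1:t}^k)$ has conditional mean $\sum_j\bar w_{t-1}^j\,(L_tf)(\tilde x_{1:t-1}^j)$. The conditional mean of $U_t(f)$ is therefore $U_{t-1}(L_tf)$. This remains true when all weights at time $t-1$ vanish, since both quantities are then zero, with the convention $0\cdot\infty=0$. Iterating, and using Tonelli's theorem and (2),

$$
\mathbb E_Q[\hat Z]=\mathbb E_Q[U_T(1)]=\mathbb E_Q[U_1(L_2\cdots L_T1)]=\int w_1\cdots w_T\,q_{1:T}\,\mathrm dx_{1:T}=Z .
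$$
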